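# Limits of Mixed Copula Selection Below the Root-$T$ Rate

Claude

*Autonomous unpublished manuscript*

We determine how small a component of a mixed copula can be and still be selected, and how its fitted parameters behave when it is absent. The model is the bivariate Gaussian, Clayton, Gumbel, and Frank mixture of Cai and Wang (2014), with $T$ iid observations and a dominant Gaussian component. The other families range over compact parameter intervals on which the Fisher information for a zero weight is infinite. For positively dependent candidates, the information is always infinite once the Gaussian copula has Kendall's tau at least $1/2$. For an absent Clayton or Gumbel component, the maximized log pseudo-likelihood ratio minus $\frac12\log\log T$ has an explicit extreme value limit. The estimator of the unidentified parameter has an explicit limiting density, and the weight estimator converges at a polynomial rate whose exponent remains random in the limit. We also find the selection boundary, including its constant and the selection probability inside the critical window. This boundary is polynomially smaller than $T^{-1/2}$. No rule can improve on it outside a parameter set of vanishing measure, even with known margins, and a penalized likelihood rule based on ranks attains it.

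KEY WORDS: Boundary and unidentified parameters; Extreme value limit; Infinite Fisher information; Lower bound; Ranks; Selection boundary.

## 1. INTRODUCTION

Mixed copulas let the data choose among patterns of dependence. Hu (2006) used them to study the comovement of stock markets. Cai and Wang (2014) proposed penalizing the weights, so that selection and estimation take place together. They obtained root-$T$ consistency and sparsity, with a half-normal limit for a boundary weight and an arbitrary limit for the parameter of an absent component. Fermanian and Poignard (2024) developed penalized estimation with unknown margins, and verified their conditions for mixtures whose true weights are positive. Liu (2026) proved identifiability and rank-based posterior consistency for the four-family mixture, without rates.

These results leave two questions open. How small a weight can any method select? And what does the likelihood do with the parameter of an absent component?

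With finite information and a compact parameter set, general mixture theory supplies the answers under regularity conditions. The relevant weights have order $T^{-1/2}$, and the likelihood ratio converges to a functional of a Gaussian process; see Liu and Shao (2003), Azaïs, Gassiat, and Mercadier (2006), and Ekvall et al. (2026). Finite information is also part of Assumption A3 of Cai and Wang (2014). However, at a Gaussian copula with correlation at least $1/\sqrt2$, it fails for every positively dependent Clayton, Gumbel, and Frank candidate.

Less is known when the information is infinite. Li, Chen, and Marriott (2009) avoided the difficulty by modifying the test. Battey, McCullagh, and Xiang (2024) derived boundary asymptotics from stable laws when both components are completely specified, so that no parameter is unidentified. Cai and Wu (2014) and Kotekal (2021) gave general formulas for the polynomial exponent of a detection boundary. Arias-Castro, Huang, and Verzelen (2020) studied such exponents for rank tests of a Gaussian copula contaminating independence.

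Divergence of the mixture likelihood ratio goes back to Hartigan (1985). The rate $\log\log T$ was established through Gaussian approximations by Liu, Pasarica, and Shao (2003) for gamma mixtures and by Liu and Shao (2004) for normal mixtures. In the normal case, the test detects departures of order $(\log\log T/T)^{1/2}$ (Hall and Stewart 2005). Zhang and Volgushev (2025) found divergence on bounded parameter sets for nonparametric mixtures.

This article answers both questions in the infinite-information case with a dominant Gaussian component. Our first contribution is the joint limit law of the likelihood ratio, the boundary weight, and the unidentified parameter. The likelihood has a Poisson structure, with many nearly independent peaks inside a compact interval. The location of the highest peak has an explicit density, and it determines the convergence rate of the weight. We know of no earlier joint limit of this kind.

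Our second contribution is a lower bound for all selection rules, together with a rule that attains it. Not knowing the Clayton or Gumbel parameter raises the boundary by the factor $(\frac12\log\log T)^\beta$, for an explicit $\beta>1/2$. Not knowing the margins, the Gaussian correlation, or the Frank parameter costs nothing.

The proofs use the sojourn method of Berman (1992), a change of measure in the spirit of Siegmund and Yakir (2000), the Fourier argument of Stone (1965), and truncated second moments as in Ingster (1997).

Section 2 describes the model and Section 3 the selection rule. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2. THE MIXED COPULA MODEL

Let $k$ range over Cl, Gu, and Fr, and consider

$$
C(u,v)=\Big(1-\sum_k\lambda_k\Big)C_{\rm Ga}(u,v;\rho)+\sum_k\lambda_kC_k(u,v;\theta_k),\qquad 0<\rho<1,\quad\theta_k>0. \tag{1}
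$$

The usual Gumbel parameter is written as $1+\theta$. Put $\tilde u=-\log u$, $\tilde v=-\log v$, and $A=(\tilde u^{1+\theta}+\tilde v^{1+\theta})^{1/(1+\theta)}$. The candidate densities are

$$
\begin{aligned}
c_{\rm Cl}&=(1+\theta)\,v^{-1}(u/v)^\theta\{1+(u/v)^\theta-u^\theta\}^{-2-1/\theta},\\
c_{\rm Gu}&=e^{\tilde u+\tilde v-A}(\tilde u\tilde v/A^2)^\theta(1+\theta/A),\\
c_{\rm Fr}&=\theta(1-e^{-\theta})e^{-\theta(u+v)}\{1-e^{-\theta}-(1-e^{-\theta u})(1-e^{-\theta v})\}^{-2}.
\end{aligned}
$$

Write $P_0$ for the Gaussian copula and $L_\theta=c_k(\cdot;\theta)/c_{\rm Ga}(\cdot;\rho)$. The Fisher information for $\lambda_k$ at $P_0$ is $\int L_\theta^2\,dP_0-1$.

The tail of $L_\theta$ is governed by an exponent $\beta=\beta_k(\theta)$. For the Clayton and Gumbel families, define

$$
\Delta=\{\theta^2+4(1+\theta)\rho^2\}^{1/2},\qquad \beta=(\Delta-\theta)/2. \tag{2}
$$

As $\theta$ increases, $\beta$ decreases strictly from $\rho$ to $\rho^2$. For the Frank family, set $\Delta=2\rho$ and $\beta=\rho$. In all cases, let $\alpha=1/\beta$.

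## 3. COPULA SELECTION VIA PENALIZED PSEUDO-LIKELIHOOD

### 3.1 Estimation

Let $(\hat U_i,\hat V_i)$, $1\le i\le T$, be the ranks divided by $T+1$. Let $\hat\rho$ be the sine of $\pi/2$ times the sample Kendall's tau. Each candidate is compared with the fitted Gaussian copula through

$$
\hat\ell_k(\lambda,\theta)=\sum_{i=1}^T\log\Big\{1-\lambda+\lambda\,\frac{c_k(\hat U_i,\hat V_i;\theta)}{c_{\rm Ga}(\hat U_i,\hat V_i;\hat\rho)}\Big\}.
$$

Let $(\hat\lambda_k,\hat\theta_k)$ be a global maximizer over $[0,1]\times\Theta_k$, and let $\Lambda_k$ be the maximum.

### 3.2 Selection

Subtracting the penalty $p_kI(\lambda>0)$ from $\hat\ell_k$ gives the selected set $\hat S=\{k:\Lambda_k>p_k\}$. With $n_T=\frac12\log\log T$, we take

$$
p_{\rm Cl}=p_{\rm Gu}=n_T+\log n_T,\qquad p_{\rm Fr}\to\infty,\quad p_{\rm Fr}\le n_T/2. \tag{3}
$$

The Frank penalty may diverge arbitrarily slowly.

## 4. STATISTICAL PROPERTIES

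### 4.1 Notations and Assumptions

**(A1)** The observations are iid, with continuous margins and copula (1). The parameters $\rho$ and $\theta_k\in\Theta_k$ are fixed. The weights may depend on $T$ and satisfy $0\le\lambda_k\le T^{-1/2}$.

**(A2)** $\Theta_k\subset(0,\infty)$ is a compact interval of positive length on which $\beta_k>1/2$.

*Remark 1.* Assumption A1 covers the weights that root-$T$ theory cannot separate from zero. The inequality in A2 reads $\rho^2>(1+2\theta)/(4+4\theta)$ for the Clayton and Gumbel families and $\rho>1/2$ for the Frank family. It holds for all $\theta$ when $\rho\ge1/\sqrt2$.

For the Clayton and Gumbel families, let $a_1=(\beta-\rho^2)/\Delta$ and $a_2=1-\beta-(1+\theta)a_1$. Define $\gamma$ and $B$ as follows.

| Family | $\gamma$ | $B/\sqrt{1-\rho^2}$ |
|---|---|---|
| Clayton | $\theta/2$ | $(1+\theta)(4\pi a_1)^{-\theta/2}$ |
| Gumbel | $3\theta/2$ | $a_2^{-\theta}(4\pi a_1)^{-\theta/2}$ |
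| Frank | $0$ | $\theta/(e^\theta-1)$ |

For $1<\alpha<2$, put

$$
K=\int_0^\infty\frac{\log(1+\eta)}{\eta^{\alpha}}\,d\eta=\frac{\pi}{(\alpha-1)|\sin\pi\alpha|},\qquad
\nu=\frac\alpha K\int_0^\infty\frac{(1+\eta)\log^2(1+\eta)}{\eta^{\alpha+1}}\,d\eta .
$$

The two critical weights are

$$
\lambda_T^\circ(\theta)=\frac{(\log T)^\gamma}{B}\left(\frac{\sqrt{\pi\alpha\Delta\log T}}{KT}\right)^{\beta},\qquad
\lambda_T^*(\theta)=n_T^{\beta}\,\lambda_T^\circ(\theta). \tag{4}
$$

Finally, for the Clayton and Gumbel families, let

$$
\kappa(\theta)=\frac{(1-\beta)\rho\sqrt{1-\rho^2}}{\pi\sqrt{2\beta\Delta^3}},\qquad\bar\kappa=\int_{\Theta_k}\kappa(\theta)\,d\theta .
$$

### 4.2 Large Sample Theory

We begin with the benchmark in which everything except the weight is known. It rests on the usual Hellinger criterion; compare Cai and Wu (2014).

**Proposition 1.** Fix $k$, $\rho$, and $\theta$. Consider testing $C_{\rm Ga}$ against $(1-\lambda_T)C_{\rm Ga}+\lambda_TC_k$ from $T$ iid observations with known margins.

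(a) If $\beta<1/2$, the Fisher information is finite, and the two error probabilities cannot both tend to zero when $\lambda_T=O(T^{-1/2})$.

(b) If $\beta>1/2$, the Fisher information is infinite, and both error probabilities can tend to zero if and only if $\lambda_T/\lambda_T^\circ(\theta)\to\infty$.

Thus the root-$T$ rate cannot be improved when $\beta<1/2$. Our first theorem describes an absent component when $\beta>1/2$.

**Theorem 1.** Assume A1 with all $\lambda_j=0$, and A2 for the family $k$. If $k$ is Cl or Gu, the following hold.

(a) *Likelihood ratio:* $P(\Lambda_k-n_T\le y)\to\exp(-\bar\kappa e^{-y})$ for every $y$.

(b) *Unidentified parameter:* $\hat\theta_k$ converges in distribution to a variable $\theta_\infty$ with density $\kappa/\bar\kappa$ on $\Theta_k$. It is asymptotically independent of $\Lambda_k-n_T$.

(c) *Boundary weight:* $\hat\lambda_k/\lambda_T^*(\hat\theta_k)\to1$ in probability. Consequently,
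$$
-\frac{\log\hat\lambda_k}{\log T}\ \xrightarrow{d}\ \beta(\theta_\infty).
$$

If $k={\rm Fr}$, then $\Lambda_k=O_p(1)$.

*Remark 2.* The law of $\beta(\theta_\infty)$ is continuous. Hence no deterministic rescaling of $\hat\lambda_k$ has a limit with positive mass on $(0,\infty)$, and in particular none has a half-normal limit. Our estimator differs from the SCAD local maximizer of Cai and Wang (2014), and their Assumption A3 excludes the present case.

The next theorem is the lower bound.

**Theorem 2.** Let $k$ be Cl or Gu, and assume A2 for this family. Consider any selection rule based on $T$ iid observations, possibly randomized and possibly using the true margins and $\rho$. Suppose that its probability of selecting $k$ under $P_0$ tends to zero.

Fix $b\in\mathbb R$ and let $0<\mu_T\le1+b/\sqrt{n_T}$. Let $\Psi_T(\theta)$ be the probability of selecting $k$ under $(1-\lambda)C_{\rm Ga}+\lambda C_k(\cdot;\theta)$, where $\lambda=\mu_T\lambda_T^*(\theta)$. Then, for every $\varepsilon>0$, the Lebesgue measure of
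$$
\{\theta\in\Theta_k:\ \Psi_T(\theta)>\Phi(\alpha b/\sqrt\nu)+\varepsilon\}
$$
tends to zero, where $\Phi$ is the standard normal distribution function. In particular, $\Psi_T\to0$ in measure if $\limsup\mu_T<1$.

An exceptional set is unavoidable, because Proposition 1 allows a rule to be tuned to one value of $\theta$. The rule of Section 3 attains the bound at every $\theta$.

**Theorem 3.** Assume A1, and A2 for all three families. Use the penalties (3).

(a) *Inclusion:* If $k$ is Cl or Gu and $\lambda_k\ge(1+b/\sqrt{n_T})\lambda_T^*(\theta_k)$, then
$$
\liminf_{T\to\infty} P(k\in\hat S)\ge\Phi(\alpha b/\sqrt\nu).
$$
If $\lambda_{\rm Fr}\ge(2p_{\rm Fr})^\rho\lambda_T^\circ(\theta_{\rm Fr})$, then $P({\rm Fr}\in\hat S)\to1$.

(b) *Sparsity:* There is an $\varepsilon_0>0$, depending only on $\rho$ and the intervals $\Theta_j$, with the following property. If $\lambda_j\le T^{\varepsilon_0-\beta_j(\theta_j)}$ for all $j$, then with probability tending to one $\hat S$ contains no family of zero weight.

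Together, Theorems 2 and 3 identify $\lambda_T^*$ as the exact boundary. For any fixed $\varepsilon>0$, a Clayton or Gumbel weight $(1+\varepsilon)\lambda_T^*$ is selected with probability tending to one. A weight $(1-\varepsilon)\lambda_T^*$ is missed by every rule that avoids false inclusion, outside a parameter set of vanishing measure.

*Remark 3.* Lemma A.2 shows that the information near the boundary comes from discordant pairs, in which one variable is very low and the other very high. Under A2, a small Clayton component is therefore detected without using joint crashes. Reading its selection as evidence of lower tail dependence relies on the parametric form.

## 5. EXAMPLES

*Example 1.* The table gives $\beta$ for two parameter settings of Cai and Wang (2014), with the Gaussian component taken as dominant. Entries above $1/2$ correspond to selection at weights $T^{-\beta}$, up to logarithmic factors.

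| Setting | $\rho$ | Clayton | Gumbel | Frank |
|---|---|---|---|---|
| Kendall's tau $1/2$ in every family (their Figure 1) | 0.707 | 0.581 | 0.618 | 0.707 |
| Usual parameters 5, 2.6, and 4 (their Table 4) | 0.600 | 0.400 | 0.455 | 0.600 |

*Example 2.* Take $\rho=1/\sqrt2$ and $\Theta_{\rm Cl}=[1,5]$. The random exponent of an absent Clayton weight has support approximately $[0.541,0.618]$. Here $\bar\kappa\approx0.035$, so $n_T+\log\bar\kappa$ is negative at any practical sample size. The limit in Theorem 1(a) should therefore not be used for finite-sample critical values.

## 6. CONCLUSION

Near a Gaussian copula, the root-$T$ selection rate can be improved when $\beta>1/2$ and cannot be improved when $\beta<1/2$. In the former case we found the exact boundary and attained it with ranks. We also showed that the fitted weight of an absent Clayton or Gumbel component settles on this boundary, at a random parameter value with a known law. The results do not cover the critical case $\beta=1/2$, other dominant components, dependent observations, or dimensions above two.

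## APPENDIX: PROOFS OF THEOREMS

Fix a family $k$ satisfying A2, write $\Theta=\Theta_k$, and put $N=\log T$. The letters $C$ and $c$ without subscripts denote positive constants independent of $T$. All estimates are uniform in $\theta\in\Theta$. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-p})$ for every $p$.

### A.1 The Density Ratio

All densities are symmetric, so in evaluating them we may take $u\le v$. Put $z_1=\Phi^{-1}(u)$, $z_2=\Phi^{-1}(v)$, and $\omega=\arccos\rho$, and write

$$
z_1=-\sqrt{2t}\sin(\omega/2+\phi),\qquad z_2=\sqrt{2t}\sin(\omega/2-\phi),\qquad|\phi|\le\pi/2 .
$$

Under $P_0$, $t$ is standard exponential and $\phi$ is independent and uniform. Also,
$$
L_\theta=\sqrt{1-\rho^2}\;c_k\,e^{t-|z|^2/2}.
$$
The discordant quadrant $z_1\le0\le z_2$ is the set $|\phi|\le\omega/2$.

Let $\zeta$ equal $z_1$, $z_2$, and $0$ for Cl, Gu, and Fr, respectively. The double angle formula gives

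$$
t-\tfrac12(|z|^2+\theta\zeta^2)=t\{\beta-\Delta\sin^2(\phi-\phi_\theta)\}. \tag{A.1}
$$

Here $\phi_\theta=0$ for Fr. For the other families, $\phi_\theta=\mp\frac12\arctan\{\theta\tan\omega/(2+\theta)\}$, with the minus sign for Cl. Thus the three families have disjoint compact ranges of $\phi_\theta$, all inside $(-\omega/2,\omega/2)$.

For Cl and Gu, we have $\beta'(\theta)=-a_1$ and $|\phi_\theta'|=\rho\sqrt{1-\rho^2}/\Delta^2$. Differentiating (A.1) in $\theta$ gives

$$
\zeta^2/(2t)=a_1-2\Delta\phi_\theta'\,(\phi-\phi_\theta)+O\{(\phi-\phi_\theta)^2\}. \tag{A.2}
$$

At $\phi=\phi_\theta$, (A.1) then shows that the square of the other coordinate is $2ta_2$.

**Lemma A.1.**

(a) For $t\ge2$ and $|\phi-\phi_\theta|\le c$,
$$
L_\theta=Bt^{-\gamma}e^{t\{\beta-\Delta\sin^2(\phi-\phi_\theta)\}}\{1+O(|\phi-\phi_\theta|+t^{-1}\log t)\}.
$$

(b) Everywhere, $L_\theta\le C(1+t)^{-\gamma}\exp[t\{\beta-c(\phi-\phi_\theta)^2\}]$.

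(c) For each $j\ge1$, $|\partial_\theta^j\log c_k|\le C(1+t)$, and these derivatives are bounded for Fr. In the discordant quadrant, $\partial_\theta\log c_k=-\zeta^2/2+O\{\log(2+t)\}$. Moreover, $|\nabla_z\log L_\theta|\le C(1+|z|)$ everywhere.

*Proof.* In the region of (a), both $|z_1|$ and $|z_2|$ have order $\sqrt t$. Up to a relative error $O(1/t)$, the three densities equal $(1+\theta)u^\theta$, $(\tilde v/\tilde u)^\theta$, and $\theta/(e^\theta-1)$. Mills' ratio gives
$$
u=\frac{e^{-z_1^2/2}}{\sqrt{2\pi z_1^2}}\{1+O(1/t)\},\qquad
\tilde v=\frac{e^{-z_2^2/2}}{\sqrt{2\pi z_2^2}}\{1+O(1/t)\},\qquad
\tilde u=\frac{z_1^2}2+O(\log t).
$$
Together with (A.1) and (A.2), this proves (a).

In the discordant quadrant, $c_k\le Ce^{-\theta\zeta^2/2}$, so $L_\theta$ is at most $C$ times the exponential of (A.1). In the concordant quadrants, we use $c_k\le C/\{v(1-u)\}$. For Gu, this bound follows from $A\ge\tilde u\ge1-u$. In these quadrants,
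$$
2t(1-\rho^2)=z_1^2-2\rho z_1z_2+z_2^2\le\max(1,2-2\rho)\max_jz_j^2 .
$$
Therefore
$$
L_\theta\le C(1+t)^{1/2}e^{t-\max_jz_j^2/2}\le C(1+t)^{1/2}e^{t\max\{\rho^2,(1-\rho)/2\}}. \tag{A.3}
$$
The last maximum is smaller than $\beta$. Hence $L_\theta\le Ce^{(\beta-c)t}$ outside a fixed neighborhood of $\phi_\theta$. Combined with (a), this proves (b).

For (c), note that $x^\theta|\log x|^j$ is bounded on $(0,1]$. Thus $\log c_{\rm Cl}-\theta\log(u/v)$ has bounded $\theta$-derivatives. Applying the same bound to $x=\tilde v/\tilde u$ shows that the $\theta$-derivatives of $A$ are $O(\tilde v)$. So those of $\log c_{\rm Gu}-\theta\log(\tilde v/\tilde u)$ are $O(1+\tilde v)$. Mills' ratio now gives the assertions about $\theta$ for Cl and Gu. The Frank density is smooth and positive on the closed square.

Finally, each $\log c_k$ is Lipschitz in $(\tilde u,\tilde v,\log\tilde u,\log\tilde v)$, and these four functions have $z$-derivatives $O(1+|z|)$. □

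### A.2 A Poisson Experiment

Let $n$ be any sequence with $1\le n\le n_T$. Put $D=\sqrt N$ for Cl and Gu, and $D=1$ for Fr. We use the parameter $\xi=(s,\tau)$, where

$$
\tau=D\theta,\qquad\lambda_\xi=e^sn^\beta\lambda_T^\circ(\theta),\qquad h=h_\xi=\lambda_\xi L_\theta,\qquad s\le s_1 .
$$

The constant $s_1\ge1$ is fixed in Lemma A.3(d). By A2, $\lambda_\xi\le T^{-1/2-c}$ for large $T$. From now on, $\partial^j$ and $\nabla$ denote derivatives in $\xi$.

Let $\Pi=TP_0$. Let $Q_0$ and $Q_\xi$ be the laws of Poisson processes with intensities $\Pi$ and $(1+h_\xi)\Pi$, with expectations $E_0$ and $E_\xi$. Then $dQ_\xi/dQ_0=e^{\ell(\xi)}$, where

$$
\ell(\xi)=\sum_X\log\{1+h_\xi(X)\}-T\lambda_\xi
$$

and the sum runs over the points of the process. The mean and variance of $\ell(\xi)$ under $Q_\xi$ are

$$
m(\xi)=\int\{(1+h)\log(1+h)-h\}\,d\Pi,\qquad V(\xi)=\int(1+h)\log^2(1+h)\,d\Pi .
$$

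The mean is increasing in $s$.

Define $t_0$ by $e^{-t_0}=n\sqrt{\pi\alpha\Delta N}/(KT)$, so that $t_0=N+O(\log N)$. Put
$$
r=t-t_0,\qquad w=\sqrt N(\phi-\phi_\theta),\qquad W=1+|r|+|w|.
$$
Fix $q$ with $1<q<\min_\Theta\alpha$.

**Lemma A.2.**

(a) For $|j|\ge1$, $|\partial^j\log h|\le CW$. For every $p$,
$$
\int\min(h^2,h^q)W^p\,d\Pi\le Cne^s .
$$
The region $|w|>w_0$ contributes at most $Cne^{-cw_0^2}+CT^{-c}$ to this integral.

(b) Let $s$ be bounded, and let $F$ be continuous with $|F(\eta)|\le C\min(\eta^2,\eta^q)$. Then
$$
\int F(h)\,d\Pi=ne^{\alpha s}\Big\{\frac\alpha K\int_0^\infty F(\eta)\eta^{-\alpha-1}d\eta+o(1)\Big\}.
$$
Moreover, $m=ne^{\alpha s}\{1+O(N^{-c})\}$, $\partial_sm\sim\alpha m$, and $V\sim\nu m$.

(c) For Cl and Gu, if $s\to0$, then $\int\nabla h\nabla h^\top(1+h)^{-1}d\Pi=J+o(n)$, where
$$
J=\alpha(\alpha-1)n\,{\rm diag}(1,\sigma^2),\qquad\sigma^2=2\beta\rho^2(1-\rho^2)/\Delta^3 .
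$$

*Proof.* For Fr, the derivatives of $\log h$ are bounded. For Cl and Gu, (4) and Lemma A.1(c) give $|\partial_\theta^j\log h|\le C(N+|r|)$. This suffices for $\tau$-derivatives of order at least two. It also suffices for the first derivative in the concordant quadrants, where $|w|\ge c\sqrt N$. In the discordant quadrant, $\partial_\theta\log\lambda_\xi=a_1N+O(\log N)$ and (A.2) give
$$
\partial_\tau\log h=2\Delta\phi_\theta'w+O\{(w^2+|r|+\log N)/\sqrt N\}. \tag{A.4}
$$
Since $|w|\le\pi\sqrt N$ and $\partial_s\log h=1$, the derivative bounds follow.

In the new coordinates,
$$
d\Pi=(n/K)\sqrt{\alpha\Delta/\pi}\;e^{-r}\,dr\,dw .
$$
For $t\ge t_0/2$, Lemma A.1(b) gives $h\le Ce^{s+\beta r-cw^2}$. Because $q\beta<1<2\beta$, it follows that $\min(h^2,h^q)e^{-r}\le Ce^{s-c|r|-cw^2}$. For $t<t_0/2$, we have $h\le N^Ce^{s+\beta r}$, and this region contributes $O(e^sT^{-c})$. This proves (a).

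On $|r|,|w|\le\log N$, Lemma A.1(a) gives
$$
h=e^{s+\beta r-\Delta w^2}\{1+O(N^{-1/3})\}. \tag{A.5}
$$
Substitute $\eta=e^{s+\beta r-\Delta w^2}$. The displayed form of $d\Pi$ becomes the product of $ne^{\alpha s}(\alpha/K)\eta^{-\alpha-1}d\eta$ and a centered normal law for $w$ with variance $\beta/(2\Delta)$. Dominated convergence proves the limits in (b). With (A.4) and the identity $\int_0^\infty\eta^{1-\alpha}(1+\eta)^{-1}d\eta=(\alpha-1)K$, it also proves (c).

For the rate in $m$, the integrand has relative error $O(N^{-1/3})$ on the box where (A.5) holds. The complement of the box contributes $O(nN^{-c})$. □

*Proof of Proposition 1.* The discordant bound in Lemma A.1 and inequality (A.3) do not use A2. They show that $\int L_\theta^2dP_0<\infty$ when $\beta<1/2$. Lemma A.1(a) shows that the integral diverges when $\beta>1/2$.

Both error probabilities can vanish if and only if $TH^2(\lambda_T)\to\infty$, where
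$$
H^2(\lambda)=\int\big(\sqrt{1-\lambda+\lambda L_\theta}-1\big)^2dP_0 .
$$
In case (a), $H^2(\lambda)\le C\lambda^2$. In case (b), take $n$ constant in Lemma A.2(b). Since $T\lambda_\xi^2\to0$, we obtain $TH^2(n^\beta\lambda_T^\circ)\to cn$, with $c$ independent of $n$. The conclusion follows because $H^2$ is increasing. □

**Lemma A.3.**

(a) For every multi-index $j$ and every $p\ge1$, uniformly in $\xi$ and $\tilde\xi$,
$$
|E_\xi\partial^j\ell(\tilde\xi)|\le Cn,\qquad E_\xi|\partial^j\ell(\tilde\xi)-E_\xi\partial^j\ell(\tilde\xi)|^p\le Cn^{p/2},\qquad E_\xi|\partial^j\ell(\xi)|^2\le Cn^2e^s .
$$

(b) Let $n\to\infty$ and $|s|\le1$. Under $Q_\xi$, $\{\ell(\xi)-m\}/\sqrt V$ is asymptotically standard normal. For $g(y)=e^{-y}I(y>0)$, uniformly in $x$,
$$
\sqrt V\,E_\xi g\{\ell(\xi)-x\}=\Phi'\Big(\frac{x-m}{\sqrt V}\Big)+o(1),\qquad
E_\xi g\{\ell(\xi)-x\}\le\frac{Cn^{-1/2}}{1+(x-m)^2/n}.
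$$

(c) For $s_0\le s_1$,
$$
E_0\sup_{s\le s_0,\ \theta\in\Theta}\big(|e^\ell-1|+|\nabla e^\ell|\big)\le Cn^3De^{s_0/2}.
$$

(d) Suppose that $n\to\infty$ and $D\le e^n$. For a sufficiently large constant $s_1$, $\sup_\tau\ell(s_1,\tau)\to-\infty$ in $Q_0$-probability.

*Proof.* (a) Write $\tilde h$, $\tilde W$, and $\tilde s$ for the quantities at $\tilde\xi$, and let $f=\partial^j\log(1+\tilde h)$. Then $|f|\le C\tilde W^{|j|}\log(1+\tilde h)$. By Lemma A.2(a), $\int|f|^pd\Pi\le Cne^{\tilde s}$ for $p\ge2$. Young's inequality, applied separately on $h\le1$ and $h>1$, gives for $p\ge1$
$$
h|f|^p\le\min(h^2,h^q)+|f|^{2p}+|f|^{pq/(q-1)} .
$$
The cumulant of $\partial^j\ell(\tilde\xi)$ of order $p\ge2$ is $\int f^p(1+h)d\Pi$. Its mean is
$$
\int hf\,d\Pi+\int\partial^j\{\log(1+\tilde h)-\tilde h\}\,d\Pi,
$$
where the last integrand is bounded by $C\tilde W^{|j|}\min(\tilde h^2,\tilde h)$. All cumulants are therefore $O\{n(e^s+e^{\tilde s})\}$, which proves (a).

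(b) Take $f=\log(1+h)$. The logarithm of the characteristic function of $\ell(\xi)-m$ at $y$ is
$$
\int(e^{iyf}-1-iyf)(1+h)\,d\Pi=-Vy^2/2+O(n|y|^3).
$$
This gives asymptotic normality. For fixed $y_0$ and $|y|\le y_0$, Lemma A.2(b) shows that the real part is at most
$$
-\frac{y^2}3\int_{f\le1/y_0}f^2\,d\Pi\le-cny^2 .
$$
Let $g_0$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence give, uniformly in $x$,
$$
\sqrt VE_\xi g_0\{\ell(\xi)-x\}=\Phi'\{(x-m)/\sqrt V\}\int g_0+o(1).
$$
The function $g$ has a majorant and a minorant of this type whose integrals are arbitrarily close to $\int g=1$ (Graham and Vaaler 1981). This proves the first formula.

Next, thin the process into two halves, so that $\ell(\xi)-m=Y_1+Y_2$ with $Y_1,Y_2$ iid. The preceding argument applies to each half and gives $\sup_yQ_\xi(y<Y_1\le y+1)\le Cn^{-1/2}$. If $|y|\ge2$ and $y<Y_1+Y_2\le y+1$, then some $|Y_j|\ge|y|/4$. Conditioning on that half and using Chebyshev's inequality, we obtain
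$$
Q_\xi(y<Y_1+Y_2\le y+1)\le Cn^{-1/2}(1+y^2/n)^{-1}.
$$
For $|y|<2$, the same bound follows by conditioning on either half. Summing over unit intervals against $g$ proves the second formula.

(c) For $1\le|j|\le3$, $e^{-\ell}\partial^je^\ell$ is a sum of products of one to three derivatives of $\ell$. Changing measure to $Q_\xi$ and applying (a) with the Cauchy–Schwarz inequality gives $E_0|\partial^je^\ell|\le Cn^3e^{s/2}$. For a smooth $F$ that vanishes as $s\to-\infty$,
$$
\sup_{s\le s_0,\ \tau}|F|\le C\int_{-\infty}^{s_0}\int_{D\Theta}\big(|\partial_sF|+|\partial_s\partial_\tau F|\big)\,d\tau\,ds .
$$
Apply this to $e^\ell-1$ and to each component of $\nabla e^\ell$.

(d) We have $E_0e^{\ell/2}=\exp\{-\frac12\int(\sqrt{1+h}-1)^2d\Pi\}$. By Lemma A.2(b), this is at most $e^{-4n}$ at $s=s_1$ if $s_1$ is large enough. At this value of $s$,
$$
E_0\sup_\tau e^{3\ell/4}\le C\int_{D\Theta}(E_0e^{\ell/2})^{1/2}\{E_\xi(1+|\partial_\tau\ell|)^2\}^{1/2}d\tau\le CDne^{-2n}\to0 .\qquad\square
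$$

### A.3 Reduction From Ranks

Write $\hat\ell(\xi)=\hat\ell_k(\lambda_\xi,\theta)$.

**Lemma A.4.** Assume A1.

(a) Suppose that $\lambda_k=0$, and that every other family with a positive weight satisfies A2 and $\lambda_j\le T^{\varepsilon_0-\beta_j(\theta_j)}$. If $\varepsilon_0$ is small enough, the sample can be coupled with $Q_0$ so that
$$
\sup_{s\le s_1,\ \theta\in\Theta}|\hat\ell-\ell|=o_p(1).
$$

(b) Suppose that $\theta_k=\theta$ and $\lambda_k\ge\lambda_\xi$. The sample can be coupled with $Q_\xi$ so that $\hat\ell(\xi)\ge\ell(\xi)-o_p(1)$. If $\lambda_k=\lambda_\xi$ and the other candidate weights vanish, the exact log-likelihood ratio against $P_0$ equals $\ell(\xi)+o_p(1)$. Both statements are uniform in $\xi$.

*Proof.* Let $(U_i,V_i)$ be the true probability transforms, and let $d_i=\min(U_i,1-U_i,V_i,1-V_i)$. With probability tending to one, all $d_i\ge1/(TN)$, and hence all $t_i\le CN$.

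Given $U_i$, its rank minus one is binomial. Bernstein's inequality and a union bound show that, with probability tending to one,
$$
|\hat U_i-U_i|\le N^2\{U_i(1-U_i)/T\}^{1/2}\quad\text{for all }i.
$$
Since $\hat U_i$ and $1-\hat U_i$ are at least $1/(T+1)$, the ratios $\hat U_i/U_i$ and $(1-\hat U_i)/(1-U_i)$ then lie in $[N^{-5},N^5]$. The same statements hold for $V_i$.

Kendall's tau is a bounded $U$-statistic whose mean is within $O(\sum_j\lambda_j)$ of its Gaussian value. So we may also assume $|\hat\rho-\rho|\le N/\sqrt T$.

The normal score is a Lipschitz function of the logit, and $|\partial_\rho\log c_{\rm Ga}|\le C(1+|z|^2)$ near the true $\rho$. By Lemma A.1(c), the estimated density ratio $\hat L_{\theta,i}$ therefore satisfies
$$
|\log\hat L_{\theta,i}-\log L_{\theta,i}|\le\min\{C\sqrt N\log N,\ N^C(Td_i)^{-1/2}\}.
$$
The derivative of $y\mapsto\log(1-\lambda+\lambda e^y)$ is at most $\min(1,2\lambda e^y)$ for $\lambda\le1/2$. Hence the $i$th term $\hat\ell_i$ of $\hat\ell(\xi)$ obeys
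$$
|\hat\ell_i+\lambda_\xi-\log(1+h_i)|\le C\lambda_\xi^2+T^{o(1)}(Td_i)^{-1/2}\min(1,h_i). \tag{A.6}
$$
The same inequality holds for the terms of the exact log-likelihood ratio.

Label each observation by its mixture component. Every copula has uniform margins, so $\int d^{-1/2}\,dC_k\le8$. The right side of (A.6), summed over Gaussian observations, thus has mean at most
$$
CT\lambda_\xi^2+T^{1/2+o(1)}\lambda_\xi\le T^{-c}.
$$
Realize the Gaussian observations and the $Q_0$ process as initial segments of one iid sequence. Their lengths differ by $O(\sqrt T)$ in mean. The sum of $\log(1+h)$ over the unmatched points therefore has mean $O(\sqrt T\lambda_\xi)=O(T^{-c})$.

(a) By (A.6), an observation from a family $j\ne k$ contributes at most $C\lambda_\xi^2+T^{o(1)}\log(1+h_i)$ to $|\hat\ell-\ell|$. Let $L^{(j)}$ and $\beta_j$ be the density ratio and exponent of that family at $\theta_j$. Put $p=(1-\beta_j+2\varepsilon_0)/\beta$, which lies in $(0,1)$ for small $\varepsilon_0$.

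The peak angles of different families are separated. Lemma A.1(b) therefore gives $L^{(j)}L_\theta^p\le Ce^{(1+2\varepsilon_0-c)t}$, with $c$ independent of $\varepsilon_0$. This is $P_0$-integrable for small $\varepsilon_0$. Since $\log(1+h)\le h^p/p$,
$$
T\lambda_j\int\log(1+h)\,L^{(j)}dP_0\le CT\lambda_j\lambda_\xi^p\le T^{-\varepsilon_0+o(1)}.
$$

All the pathwise bounds above increase with $s$. On the event that every point has $t\le CN$, they change by at most a constant factor when $\theta$ moves by $1/N$. Summing over $O(N)$ values of $\theta$ at $s=s_1$ and applying Markov's inequality proves (a).

(b) Split component $k$ into parts with weights $\lambda_\xi$ and $\lambda_k-\lambda_\xi$. The number of observations in the first part can be coupled to equal a Poisson variable of mean $T\lambda_\xi$, except with probability $T\lambda_\xi^2\to0$. Adding these points to the $Q_0$ process gives a $Q_\xi$ process. Their error bounds in (A.6) have total mean at most $T^{1/2+o(1)}\lambda_\xi\to0$.

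Each remaining non-Gaussian observation satisfies $\hat\ell_i+\lambda_\xi\ge\log(1-\lambda_\xi)+\lambda_\xi\ge-\lambda_\xi^2$. This proves the inequality. If there are no remaining observations, all bounds are two-sided. □

### A.4 The Maximum Over a Block

In this subsection, $k$ is Cl or Gu and $n=n_T$, so $D=e^n$. Place a square grid of mesh $\delta=n^{-4}$ on $[-8\log n,s_1]\times D\Theta$. For an interval $I\subset D\Theta$, let $M_I$ be the maximum of $\ell$ over the grid points of $R=[-8\log n,s_1]\times I$.

**Lemma A.5.** Fix $y$ and put $x=n+y$. Uniformly over intervals with $n^9\le|I|\le3n^{10}$ and over $\theta\in I/D$,
$$
Q_0(M_I>x)\sim\kappa(\theta)|I|e^{-x}.
$$

*Proof.* Let $S(x)$ count the grid points of $R$ at which $\ell>x$. We first compute $E_0S(x)$, and then relate $S(x)$ to the height of the maximum. The quantities $\alpha$, $\sigma$, and $\kappa$ vary by $o(1)$ over the block.

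*Step 1: the mean count.* A change of measure gives
$$
Q_0\{\ell(\xi)>x\}=e^{-x}E_\xi g\{\ell(\xi)-x\}.
$$
If $|s|>\varepsilon$ for a fixed $\varepsilon>0$, then $|m-x|\ge cn$. Lemma A.3(a) then yields
$$
Q_0\{\ell(\xi)>x\}=e^{-x}O(n^{-\infty}). \tag{A.7}
$$

Now fix $\tau$ and consider $|s|\le1$. By Lemma A.2(b), successive grid values of $(m-x)/\sqrt n$ have spacing of order $\delta\sqrt n$. Where these values are bounded, the spacing is asymptotic to $\alpha\delta\sqrt n$, and $V\sim\nu n$. By Lemma A.3(b), the sum of $E_\xi g\{\ell(\xi)-x\}$ over $s$ is a dominated Riemann sum, asymptotic to $1/(\alpha n\delta)$. Summing over $\tau$ gives
$$
E_0S(x)\sim\frac{|I|e^{-x}}{\alpha n\delta^2}. \tag{A.8}
$$

*Step 2: exceptional events.* Let $G_\xi$ be the event that
$$
\sup_{\tilde\xi\in R}|\partial^j\ell(\tilde\xi)-E_\xi\partial^j\ell(\tilde\xi)|\le n^{2/3}\quad\text{for all }|j|\le2 .
$$
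Cover $R$ by polynomially many unit squares. On each square, Sobolev's inequality bounds a supremum by the $L^p$ norms of the function and its gradient, for $p>2$. Lemma A.3(a) with large $p$ then gives $Q_\xi(G_\xi^c)=O(n^{-\infty})$.

Let $\mathcal B$ be the event that, at some grid point of $R$, either $\ell(\xi)>x+n^{2/3}$, or $\ell(\xi)>x$ and $G_\xi$ fails. For any event $G$ and level $x'$,
$$
Q_0\{\ell(\xi)>x',\,G\}\le e^{-x'}Q_\xi(G). \tag{A.9}
$$
The rectangle $R$ has polynomially many grid points. Hence $Q_0(\mathcal B)$ and the contributions of $\mathcal B$ to $E_0S(x)$ and $E_0(M_I-x)_+$ are all $e^{-x}O(n^{-\infty})$.

*Step 3: the shape of an excursion.* Suppose that $\mathcal B$ fails and that $\ell(\xi)>x$ at a grid point $\xi$. Then $|m(\xi)-x|\le2n^{2/3}$, so $s=o(1)$. The Kullback–Leibler divergence of $Q_\xi$ from $Q_{\tilde\xi}$ satisfies
$$
m(\xi)-E_\xi\ell(\tilde\xi)\ge\int\Big(\sqrt{1+h_\xi}-\sqrt{1+h_{\tilde\xi}}\Big)^2d\Pi .
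$$
Restrict the integral to $|r|,|w|\le1$, in the coordinates of $\xi$. The function $t_0(\theta)$ is Lipschitz, so (A.5) and Lemma A.1(b) give, uniformly for $\tilde\xi\in R$,
$$
h_{\tilde\xi}=\exp[\tilde s+\beta r-\Delta\{w-\phi_\theta'(\tilde\tau-\tau)\}^2]+o(1).
$$
Distinct values of $(\tilde s,\tilde\tau-\tau)$ give distinct functions on this box. These functions tend to zero as $\tilde s\to-\infty$ or $|\tilde\tau-\tau|\to\infty$. By compactness, for each $\varepsilon>0$ the divergence is at least $c_\varepsilon n$ whenever $|\tilde\xi-\xi|\ge\varepsilon$.

Since $G_\xi$ holds, $R\cap\{\ell>x-1\}$ therefore lies in a ball about $\xi$ of deterministic radius $o(1)$. If $\xi$ is within distance 1 of an end of $I$, all exceedances lie within distance 2 of that end. By (A.9), this case contributes
$$
O(\delta^{-2}e^{-x}\log n)=o(|I|e^{-x})
$$
to both $n\delta^2E_0S(x)$ and $E_0(M_I-x)_+$.

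Call the remaining case $\mathcal R$. On $\mathcal R$, the ball lies inside $R$. Lemma A.2(c) gives $E_\xi\nabla^2\ell(\xi)=-J+o(n)$, and Lemma A.3(a) bounds the mean third derivatives by $Cn$. Together with $G_\xi$, this shows that $\nabla^2\ell=-J+o(n)$ throughout the ball.

Thus $\ell$ has an interior maximum $\bar M=M_I+O(n\delta^2)$. The set $R\cap\{\ell>x\}$ lies between two ellipses, each of area $\{1+o(1)\}2\pi(\bar M-x)/\sqrt{\det J}$. An ellipse of bounded diameter contains $\delta^{-2}\times\text{area}+O(\delta^{-1})$ grid points. Hence, on $\mathcal R$,
$$
\frac{\delta^2\sqrt{\det J}}{2\pi}\,S(x)=\{1+o(1)\}(M_I-x)+O(n\delta), \tag{A.10}
$$
with deterministic error bounds. The same count at level $x-1$ gives $n\delta^2S(x-1)\ge c$ on $\mathcal R$. By (A.8), $Q_0(\mathcal R)=O(|I|e^{-x})$.

*Step 4: conclusion.* We have $\sqrt{\det J}=\alpha(\alpha-1)n\sigma$ and $(\alpha-1)\sigma/(2\pi)=\kappa$. Taking expectations in (A.10) and using (A.8) gives
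$$
\int_x^\infty Q_0(M_I>x')\,dx'=E_0(M_I-x)_+\sim\kappa|I|e^{-x}.
$$
This holds for every fixed $y$, and the integrand is monotone. Take differences at the levels $x$ and $x\pm\varepsilon$, and then let $\varepsilon\to0$. □

### A.5 Proofs of the Main Results

*Proof of Theorem 1.* Let $k$ be Cl or Gu, and take $n=n_T$. By Lemmas A.3(d) and A.4(a), $\hat\ell(s_1,\tau)<0$ for all $\tau$ with probability tending to one. The function $\hat\ell_k$ is concave in $\lambda$ and vanishes at $\lambda=0$, so all larger weights can be ignored. On $s\le s_1$, we may replace $\hat\ell$ by $\ell$.

By Lemma A.3(c), the supremum of $e^\ell$ over $s\le-8\log n$ is $1+O_p(e^n/n)$. The oscillation of $e^\ell$ over distances $2\delta$ is also $O_p(e^n/n)$. At levels $n+O(1)$, it therefore suffices to study maxima over the grid.

Divide $D\Theta$ into blocks with lengths in $[n^{10},3n^{10}]$, separated by gaps of length $n^9$. By Lemma A.5, the probability that any gap contains an exceedance of $n+y$ is $O(1/n)$.

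For a block $I$, let $\mathcal A_I$ be the sector of points with $\sqrt N|\phi-\phi_\theta|\le n$ for some $\theta\in I/D$. These sectors are disjoint, because $\phi_\theta$ is monotone with $|\phi_\theta'|\ge c$. Hence the fields
$$
\ell^I(\xi)=\sum_{X\in\mathcal A_I}\log\{1+h_\xi(X)\}-\int_{\mathcal A_I}h_\xi\,d\Pi
$$
are independent under $Q_0$. For $\tau\in I$, Lemma A.2(a) bounds the absolute mean and the variance of $\ell-\ell^I$ by $Ce^{-cn^2}$. The whole grid has $O(e^{2n})$ points. So all these differences are at most $1/n$, except with probability $O(e^{-cn^2})$. Lemma A.5 therefore also holds for the independent fields $\ell^I$.

Multiplying over the blocks and using $De^{-n}=1$ proves (a).

Next, split $\Theta$ at an interior point into intervals $\Theta^{(1)}$ and $\Theta^{(2)}$, and place a gap at the split. The same argument shows that the two maxima, centered by $n$, converge to independent variables with distribution functions $\exp(-e^{-y}\int_{\Theta^{(j)}}\kappa)$. Consequently,
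$$
P(\hat\theta_k\in\Theta^{(1)},\ \Lambda_k-n\le y)\to\frac{\int_{\Theta^{(1)}}\kappa}{\bar\kappa}\exp(-\bar\kappa e^{-y}),
$$
which proves (b).

By (A.7), the probability that any grid point with $|s|>\varepsilon$ has $\ell>n+y$ tends to zero, for all fixed $\varepsilon$ and $y$. A grid point next to the maximizer has $\ell=n+O_p(1)$. Hence the maximizing value of $s$ tends to zero in probability. Since $\lambda_T^*(\theta)=T^{-\beta(\theta)+o(1)}$ uniformly, (c) follows.

For Fr, we have $D=1$, and $n$ may tend to infinity arbitrarily slowly. Lemma A.3(c), Lemma A.3(d), Lemma A.4(a), and concavity give $P(\Lambda_{\rm Fr}>4\log n)\to0$. As this holds for every such sequence, $\Lambda_{\rm Fr}=O_p(1)$. □

*Proof of Theorem 2.* Take $n=n_T$ and $s=\log\mu_T$. Write $\mathbb P_\theta$ for the law of the sample under the alternative, and $\mathbb E_0$ for expectation under the Gaussian copula. Let $\ell_\theta$ be the exact log-likelihood ratio. Put $t^*=N+\log N$ and
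$$
\mathcal H_\theta=\{\ell_\theta\le n-\log n,\ \max_it_i\le t^*\},\qquad Z_\theta=e^{\ell_\theta}I(\mathcal H_\theta).
$$

For large $T$, $t_0\le N$. The envelope for $h$ in the proof of Lemma A.2 gives
$$
\mathbb P_\theta(\max_it_i>t^*)\le Te^{-t^*}+\int_{t>t^*}h\,d\Pi\le N^{-1}+CnN^{-(1-\beta)}\to0 .
$$
By Lemma A.2(b) and monotonicity, $m\le n+\alpha b\sqrt n+O(1)$. Now apply Lemma A.4(b). Along subsequences with $s\to0$, use the normal limit in Lemma A.3(b). Along subsequences with $s\le-c$, use Chebyshev's inequality. This gives, uniformly in $\theta$,
$$
\mathbb P_\theta(\mathcal H_\theta^c)\le\Phi(\alpha b/\sqrt\nu)+o(1). \tag{A.11}
$$

For any $\theta$ and $\tilde\theta$, we have $\mathbb E_0Z_\theta Z_{\tilde\theta}\le e^n/n$. Independence of the observations also gives
$$
\mathbb E_0Z_\theta Z_{\tilde\theta}\le\Big(1+\int_{t\le t^*}h\tilde h\,dP_0\Big)^T\le\exp\Big(\int_{t\le t^*}h\tilde h\,d\Pi\Big).
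$$
Write $\tilde\beta=\beta(\tilde\theta)$. Lemma A.1(b) and the bound $|\phi_\theta-\phi_{\tilde\theta}|\ge c|\theta-\tilde\theta|$ yield
$$
\int_{t\le t^*}h\tilde h\,d\Pi\le N^CT^{1-\beta-\tilde\beta}\int_0^{t^*}e^{t\{\beta+\tilde\beta-1-c(\theta-\tilde\theta)^2\}}dt\le N^Ce^{-cN(\theta-\tilde\theta)^2}.
$$
Here $c$ is taken small enough that the expression in braces is positive. Since $N=e^{2n}$, the bound tends to zero uniformly on $|\theta-\tilde\theta|\ge ne^{-n}$.

Let $\mathcal E_T$ be the set in the theorem, and suppose that $|\mathcal E_T|\ge c$ along a subsequence. Let $\bar Z$ be the average of $Z_\theta$ over $\mathcal E_T$. The two second moment bounds give
$$
\mathbb E_0\bar Z^2\le1+o(1)+\frac{2ne^{-n}}{|\mathcal E_T|}\cdot\frac{e^n}{n}=O(1).
$$
Let $\psi_T\in[0,1]$ be the conditional probability of selecting $k$ given the data. Then $\mathbb E_0\psi_T\bar Z\le(\mathbb E_0\psi_T\,\mathbb E_0\bar Z^2)^{1/2}\to0$. Also,
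$$
\Psi_T(\theta)\le\mathbb E_0\psi_TZ_\theta+\mathbb P_\theta(\mathcal H_\theta^c).
$$
Averaging over $\mathcal E_T$ and using (A.11) contradicts the definition of $\mathcal E_T$. The last assertion of the theorem follows by letting $b\to-\infty$. □

*Proof of Theorem 3.* For Cl and Gu, take $n=n_T$, $\theta=\theta_k$, and $e^s=1+b/\sqrt n$. Lemma A.4(b) gives $\Lambda_k\ge\ell(\xi)-o_p(1)$, where $\ell(\xi)$ is distributed as under $Q_\xi$. Its mean is $n+\alpha b\sqrt n+O(1)$, and its variance is asymptotic to $\nu n$. Since $p_k=n+o(\sqrt n)$, Lemma A.3(b) gives the stated bound.

For Fr, take $n=2p_{\rm Fr}$ and $s=0$. The same lemmas give $\Lambda_{\rm Fr}\ge n\{1+o_p(1)\}$, which exceeds $p_{\rm Fr}$ with probability tending to one. This proves (a).

The proof of Theorem 1 uses the distribution of the sample only through Lemma A.4(a). Under the conditions of (b), that lemma applies to every absent family. Thus $\Lambda_k=n_T+O_p(1)$ for an absent Clayton or Gumbel family, and $\Lambda_{\rm Fr}=O_p(1)$ for an absent Frank family. By (3), $P(\Lambda_k>p_k)\to0$ in each case. □
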